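# The proximal point algorithm based on arbitrary metric: angle-boundedness, compactness and self-adjointness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x^k\in(\partial f+Q)^{-1}Qx^{k-1}$ in a real Hilbert space. Here $f$ is a proper, lower semi-continuous convex function with a minimizer, and the metric $Q$ is an arbitrary bounded linear operator, possibly non-self-adjoint or degenerate. We prove that the values tend to $\min f$ for all such $f$ and all generated sequences if and only if $Q$ is angle-bounded. For these metrics, the rate is controlled by the *essential* norm $\sigma$ of the normalized skew part of $Q$. The error is $O(k^{-\alpha})$ for every $\alpha<(1+\sigma^2)^{-1/2}$ and, if $\sigma>0$, no exponent above $(1+\sigma^2/2)^{-1/2}$ is valid for all $f$. The classical exponent $1$ therefore survives exactly when the normalized skew part is compact. Finally, for angle-bounded metrics of infinite rank, the rate $O(1/k)$, boundedness of the iterates in the metric, and their weak convergence in the metric each hold universally if and only if $Q$ is self-adjoint.

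## 1. Introduction

### 1.1. Metric resolvents

Many splitting algorithms are fixed-point iterations of a metric resolvent $T=(A+Q)^{-1}Q$, also called an $F$-resolvent [4] or a warped resolvent [9]. For $A=\partial f$, the iteration reads
$$
Q(x^{k-1}-x^k)\in\partial f(x^k),\qquad k\ge1. \tag{1.1}
$$
If $Q=I$ and $f$ has a minimizer, the iterates converge weakly [14] and the values converge at the rate $O(1/k)$ [11].

Xue [16] develops nonexpansiveness, cocoerciveness and averagedness for arbitrary $Q$, and proves convergence results when $Q$ is self-adjoint and positive semi-definite. This degenerate self-adjoint case is studied further in [1, 7, 13, 17]. A non-self-adjoint $Q$ is usually handled by adding a second step, either a matrix relaxation that restores a self-adjoint metric [12] or a projection onto a half-space [9].

### 1.2. Motivations and contributions

The metric resolvent of a monotone operator is $Q$-partly nonexpansive in the sense of [16], whatever $Q$ is. This raises the question of which metrics make (1.1) converge, and how fast. Skew linear operators, the usual counterexamples for monotone inclusions, are not available here, since they are not subdifferentials. Moreover, (1.1) is a descent method whenever $Q$ is monotone.

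We find three distinct thresholds. Each property below is required for every convex $f$ with a minimizer and every sequence satisfying (1.1). The normalized skew part $S$ is introduced in Definition 2.1.

| Property | Necessary and sufficient condition | Result |
|---|---|---|
| $f(x^k)\to\min f$ | $Q$ is angle-bounded | Theorem 3.1 |
| $f(x^k)-\min f=O(k^{-1+\varepsilon})$ for all $\varepsilon>0$ | $Q$ is angle-bounded and $S$ is compact | Corollary 3.5 |
| $f(x^k)-\min f=O(1/k)$, for $Q$ of infinite rank | $Q$ is self-adjoint and positive semi-definite | Theorems 3.1 and 3.8 |

The central result is the two-sided estimate behind the second row. If $Q$ is angle-bounded and $\sigma=\|S\|_{\rm ess}>0$, the worst-case convergence exponent $\alpha(Q)$ satisfies
$$
(1+\sigma^2)^{-1/2}\le\alpha(Q)\le(1+\sigma^2/2)^{-1/2}. \tag{1.2}
$$
A direct energy argument gives the left inequality only with $\|S\|$ in place of $\sigma$. To remove the compact part of $S$, however large it is, we use convexity inequalities between iterates at widely separated times. To our knowledge, (1.2) and the three characterizations have not appeared in the literature.

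Several tools are borrowed. Angle-boundedness and the associated factorization come from the theory of Hammerstein equations [2, 8]. Lemma 2.3 modifies the classical proximal point energy [11], and Lemma 3.2 is a finite form of the Banach–Saks argument. Our examples prescribe a path and then fit a convex function to it, as in [6, 10], using maxima of affine functions as in [15]. Counterexamples based on motion through infinitely many directions go back to [3, 11], where it is strong convergence that fails.

### 1.3. Notations

Throughout, $\mathcal H$ is a real Hilbert space and $Q:\mathcal H\to\mathcal H$ is bounded and linear. We write
$$
[x,y]=\langle Qx\,|\,y\rangle,\qquad (x,y)=\tfrac12\big([x,y]+[y,x]\big).
$$
If $Q$ is monotone, that is, $[x,x]\ge0$ for all $x$, then $|x|=\|x\|_Q=[x,x]^{1/2}$ is a semi-norm. In this case $\mathcal X$ denotes the Hilbert space obtained from $\mathcal H$, with the inner product $(\cdot,\cdot)$, by factoring out the null vectors and completing. A vector and its image in $\mathcal X$ carry the same symbol. For self-adjoint $Q$, weak convergence of $x^k$ in $\mathcal X$ means weak convergence of $\sqrt Qx^k$, as in [16].

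The function $f$ is always proper, lower semi-continuous and convex, with a minimizer $x^\star$. An **orbit** is a sequence $\{x^k\}_{k\ge0}$ satisfying (1.1) for such an $f$. We put
$$
\varphi_k=f(x^k)-f(x^\star),\qquad d_k=x^{k-1}-x^k,\qquad k\ge1 .
$$
If $Q$ is strongly monotone, each $f$ and $x^0$ determine exactly one orbit. For other metrics, our statements concern all orbits that exist.

## 2. The properties of angle-bounded metrics

### 2.1. Definitions

**Definition 2.1.** The metric $Q$ is *angle-bounded* if it is monotone and, for some $s<+\infty$,
$$
\big|[x,y]-[y,x]\big|\le2s\,|x|\,|y|\qquad\text{for all }x,y. \tag{2.1}
$$
In this case there is a unique bounded skew-adjoint operator $S$ on $\mathcal X$ such that
$$
[x,y]=(x+Sx,y).
$$
We call $S$ the *normalized skew part* of $Q$. The *essential skewness* of $Q$ is
$$
\sigma=\|S\|_{\rm ess}=\inf\big\{\|S(I-P_E)\|:\ E\subset\mathcal X,\ \dim E<\infty\big\},
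$$
where $P_E$ is the orthogonal projection of $\mathcal X$ onto the subspace $E$.

Thus $\sigma$ is the distance from $S$ to the compact operators. With $\kappa=(1+\|S\|^2)^{1/2}$, we have
$$
|[x,y]|\le\kappa|x||y|,\qquad \|Qx\|\le\kappa\|Q\|^{1/2}|x|. \tag{2.2}
$$

**Remark 1.** Every self-adjoint positive semi-definite metric is angle-bounded, with $S=0$. Every strongly monotone metric is angle-bounded, and for such a metric $\sigma=0$ if and only if $Q-Q^*$ is compact.

### 2.2. Decoupled planes

Two sets of vectors are *decoupled* if $[u,v]=[v,u]=0$ for all $u$ in the first and $v$ in the second. The vectors decoupled from a finite set form a subspace of finite codimension.

A *plane of skewness $s$* is the span of two vectors $e,e'\in\mathcal H$ with
$$
[e,e]=[e',e']=1,\qquad [e,e']=-[e',e]=s.
$$
If $e,e'$ are identified with $1,\mathrm i\in\mathbb C$, the metric on this plane becomes $[\zeta,\zeta']=\operatorname{Re}\big((1+\mathrm is)\zeta\overline{\zeta'}\big)$.

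**Lemma 2.2.** *Let $Q$ be angle-bounded.*

(i) *If $0<s<\sigma$, then for every sequence $\{\xi_n\}$ in a complex Hilbert space there are $z_n\in\mathcal H$ such that*
$$
[z_n,z_j]=\operatorname{Re}\big((1+\mathrm is)\langle\xi_n,\xi_j\rangle_{\mathbb C}\big)\qquad\text{for all }n,j.
$$

(ii) *If $Q\ne Q^*$ and $Q$ has infinite rank, there are a plane of positive skewness and vectors $e_1,e_2,\dots$ with $|e_i|=1$, all pairwise decoupled.*

*Proof.* (i) Let $V\subset\mathcal H$ have finite codimension. Its closure in $\mathcal X$ also has finite codimension, so the compression of $S$ to this closure has norm at least $\sigma$. Hence there are $e,e'\in V$ with $|e|=|e'|=1$ and $(Se,e')>s$. Since $(Se,e)=0$, orthonormalizing them gives a plane of some skewness $s'>s$.

The same argument, applied to a smaller subspace, gives $e''\in V$ with $|e''|=1$ that is decoupled from this plane. Replacing $e'$ by $(s/s')e'+\sqrt{1-(s/s')^2}\,e''$ produces a plane of skewness exactly $s$ in $V$.

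By induction, there are infinitely many pairwise decoupled planes of skewness $s$. Their span is a copy of the finitely supported complex sequences, with the form $\operatorname{Re}((1+\mathrm is)\langle\cdot,\cdot\rangle_{\mathbb C})$. By the Gram–Schmidt process, this space contains a sequence with the same complex Gram matrix as $\{\xi_n\}$.

(ii) The plane exists because $S\ne0$. Every subspace of finite codimension contains a vector outside $\ker Q$, and this vector has positive semi-norm by (2.2). The $e_i$ can therefore be chosen successively. ∎

### 2.3. An energy estimate

Let $Q$ be angle-bounded, and translate so that $x^\star=0$. The subgradient inequality in (1.1) gives
$$
\varphi_k\le[d_k,x^k],\qquad 
\varphi_{k+1}+|d_{k+1}|^2\le\varphi_k,\qquad 
[d_k,x^j]\le[d_k,x^k] \tag{2.3}
$$
for $j\ge k\ge1$. The last inequality uses $\varphi_j\le\varphi_k$. By the Cauchy–Schwarz inequality, we also have
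$$
|x^j-x^k|\le\sum_{i=k+1}^j|d_i|\le\sqrt{(j-k)\varphi_k}. \tag{2.4}
$$

**Lemma 2.3.** *Let $P$ be an orthogonal projection in $\mathcal X$ with $\|SP\|\le s$. Put*
$$
\delta=1-(1+s^2)^{-1/2},\qquad w_i=Px^i,\qquad V_i=i\varphi_i+\tfrac12|w_i|^2 .
$$
*Let $1\le m\le k$, and suppose that $\varphi_i\le[d_i,w_i]+r_i$ with $r_i\ge0$ for $m<i\le k$. Then*
$$
V_k\le C_s\,(k/m)^{\delta}\Big(V_m+\sum_{m<i\le k}r_i\Big),
$$
*where $C_s\ge1$ depends only on $s$.*

*Proof.* Let $a=1-\delta$. Since $w_i\perp Sw_i$,
$$
|a(w_i-Sw_i)-w_i|^2\le(\delta^2+a^2s^2)|w_i|^2=2\delta|w_i|^2 .
$$
We have $[d_i,w_i]=(d_i,w_i-Sw_i)$ and $(d_i,w_i)=(w_{i-1}-w_i,w_i)$. The hypothesis therefore yields
$$
a\varphi_i\le\tfrac12|w_{i-1}|^2-\tfrac12|w_i|^2+\sqrt{2\delta}\,|d_i||w_i|+r_i .
$$
Combining this with the second inequality of (2.3), we obtain
$$
\begin{aligned}
V_i-V_{i-1}&\le\delta\varphi_i-(i-1)|d_i|^2+\sqrt{2\delta}\,|d_i||w_i|+r_i\\
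&\le\delta\varphi_i+\frac{\delta|w_i|^2}{2(i-1)}+r_i\ \le\ \frac{\delta}{i-1}V_i+r_i .
\end{aligned}
$$
Since $\delta<1$, we have $\prod_{i=m+1}^k(1-\frac{\delta}{i-1})^{-1}\le C_s(k/m)^\delta$. Iterating completes the proof. ∎

**Corollary 2.4.** *Let $U_k=k\varphi_k+\frac12|x^k|^2$. There is $C_0\ge1$, depending only on $Q$, such that*
$$
U_1\le\tfrac12\kappa^2|x^0|^2,\qquad U_k\le C_0(k/m)^{1-1/\kappa}U_m\quad(1\le m\le k).
$$
*In particular, $\varphi_k=O(k^{-1/\kappa})$.*

*Proof.* By (2.2) and (2.3), $\varphi_1\le\kappa|x^0||x^1|-|x^1|^2$, which gives the first bound. The second is Lemma 2.3 with $P=I$, $s=\|S\|$ and $r_i=0$. ∎

## 3. The associated proximal point iterations

### 3.1. Convergence of the values

**Theorem 3.1.** *For a bounded linear metric $Q$, every orbit satisfies $\varphi_k\to0$ if and only if $Q$ is angle-bounded.*

*Proof.* Sufficiency is Corollary 2.4. Suppose that $Q$ is not angle-bounded. It suffices to find $x^k\in\mathcal H$ such that $\Phi(m,k)=[x^{m-1}-x^m,x^k]$ satisfies
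$$
\Phi(m,k)\le\Phi(k,k)\quad(m,k\ge1),\qquad \inf_{k\ge1}\Phi(k,k)>0. \tag{3.1}
$$
Indeed, $f(x)=\max\{0,\sup_m[x^{m-1}-x^m,x]\}$ is then minimized at $0$, and its $k$-th linear piece is active at $x^k$. Hence $\{x^k\}$ is an orbit with $\varphi_k=\Phi(k,k)$.

*Case 1: $Q$ is not monotone.* Choose $v$ with $[v,v]<0$ and take $x^k=-kv$.

*Case 2: $Q$ is monotone, and no subspace of finite codimension satisfies (2.1) with a finite $s$.* By successive choice and rescaling, there are pairwise decoupled pairs $\{u_n,v_n\}$, $n\ge0$, such that
$$
\tfrac12\big([u_n,v_n]-[v_n,u_n]\big)=c_n:=1+2^{-n},\qquad |u_n|^2,\ |v_n|^2\le 2^{-n}/100 .
$$
Put $x^k=v_k+u_{k+1}$. Then $[x^j,x^k]=0$ for $|j-k|\ge2$. For $j=k-1,k,k+1$, the number $[x^j,x^k]$ is within $2^{-k}/50$ of $c_k,\,0,\,-c_{k+1}$, respectively.

It follows that $\Phi(k,k)$ and $\Phi(k+1,k)$ are within $2^{-k}/25$ of $c_k$ and $c_{k+1}$, and that all other $\Phi(m,k)$ are nonpositive. Since $c_k-c_{k+1}=2^{-k}/2$, (3.1) holds.

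*Case 3: $Q$ is monotone, and (2.1) holds on a subspace $V$ of finite codimension.* Fix a basis $\{b_j\}$ of a complement of $V$, and write $x=x_V+\sum_j\lambda_j(x)b_j$. Collect the functionals $\lambda_j$, $[b_j,\cdot]$ and $[\cdot,b_j]$ into a linear map $L:\mathcal H\to\mathbb R^d$. Expanding $[x,y]$ gives
$$
|[x,y]|\le C|x|_L|y|_L,\qquad |x|_L^2:=|x|^2+\|Lx\|^2 .
$$
Among all linear maps $L$ admitting such a bound, take one with minimal $d$. Then $d\ge1$, because $Q$ is not angle-bounded.

The pairs formed by $x$ and $Lx$ are dense in $\mathcal X\oplus\mathbb R^d$. Otherwise a nontrivial combination of the components of $L$ would be bounded by a multiple of $|x|$, and $d$ could be reduced. So $[\cdot,\cdot]$ extends continuously to $\mathcal X\oplus\mathbb R^d$, and its symmetric part is the inner product of the $\mathcal X$-components.

Let $v$ be the last coordinate vector of $\mathbb R^d$. Then $[v,\cdot]=-[\cdot,v]$. This functional is nonzero, since otherwise the last component of $L$ could be dropped. Choose $w\in\mathcal X\oplus\mathbb R^d$ with $[v,w]=1$, and let $a=[w,w]$.

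We first construct a sequence in the extended space. Put $y^k=\zeta_kw-t_kv$, where
$$
\zeta_k=1-\varepsilon2^{-k},\qquad t_0=0,\qquad t_m-t_{m-1}=1+\varepsilon2^{-m}\big(a+m+\tfrac32\big).
$$
Fix $\varepsilon\in\,]0,\frac12[$ so small that $r_k=t_k/\zeta_k$ satisfies $|r_k-k|\le\frac14$ for all $k$. For the sequence $\{y^k\}$, direct computation gives
$$
\begin{aligned}
\Phi(m,k)&=\zeta_k\Big(1+\varepsilon2^{-m}\big(m+\tfrac32-r_k\big)\Big),\\
\Phi(m+1,k)-\Phi(m,k)&=\varepsilon\zeta_k2^{-m-1}\big(r_k-m-\tfrac12\big).
\end{aligned}
$$
Thus $\Phi(k,k)\ge\frac12$. Moreover, $\Phi(k,k)-\Phi(m,k)$ is at least $\varepsilon2^{-m}(k-m)/16$ for $m<k$, and at least $\varepsilon2^{-k}/16$ for $m>k$. In both cases it is at least $\varepsilon k4^{-\min\{m,k\}}/16$.

By density, choose $x^k\in\mathcal H$ within $\eta4^{-k}$ of $y^k$ in the extended space. The vectors $y^k$ have norm $O(k)$ and bounded increments. Replacing $y^k$ by $x^k$ therefore changes $\Phi(m,k)$ by $O(\eta k4^{-\min\{m,k\}})$, uniformly in $m$ and $k$. For small $\eta$, (3.1) follows. ∎

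### 3.2. A rate in terms of the essential skewness

The next lemma finds, in any long bounded list, a term whose finite-dimensional part is almost an average of later terms. Projections act componentwise on $\mathcal X^L$.

**Lemma 3.2.** *For all $d,L\in\mathbb N$ and $R,\varepsilon>0$, there is $N$ with the following property. If $E\subset\mathcal X$ has dimension at most $d$, and $\xi_1,\dots,\xi_N\in\mathcal X^L$ have norm at most $R$, then there are $i<N$ and a finite-dimensional subspace $F\supset E$ such that*
$$
\operatorname{dist}\big(P_F\xi_i,\ \operatorname{conv}\{\xi_j:j>i\}\big)\le\varepsilon .
$$

*Proof.* Fix $n$ with $4R/\sqrt n\le\varepsilon$. Start from $F_0=E$ and $I_0=\{1,\dots,N\}$, and write $P_r=P_{F_r}$. For $r=0,\dots,n^2-1$, proceed as follows.

- Choose a largest $J_r\subset I_r$ such that $\{P_r\xi_j:j\in J_r\}$ has diameter at most $\varepsilon/2$.
- Put $j_r=\max J_r$ and $I_{r+1}=J_r\setminus\{j_r\}$.
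- Let $F_{r+1}$ be the span of $F_r$ and the components of $\xi_{j_r}$.

Since $\dim F_r\le d+rL$, a covering argument shows that $J_r$ contains a fraction of $I_r$ that is bounded below in terms of $d,L,R,\varepsilon$. So if $N$ is large enough, the construction can be completed and there is an index $i\in I_{n^2}$. This index belongs to every $J_r$ and is smaller than every $j_r$.

The $n$ vectors $(P_{(b+1)n}-P_{bn})\xi_i$, $0\le b<n$, are orthogonal, so one of them has norm at most $R/\sqrt n$. Fix this $b$ and put $F=F_{bn}$. For $bn\le r<(b+1)n$, write
$$
\xi_{j_r}=P_r\xi_{j_r}+(P_{r+1}-P_r)\xi_{j_r}.
$$
The first term is within $\varepsilon/2+R/\sqrt n$ of $P_F\xi_i$. The second terms are mutually orthogonal, so their average has norm at most $R/\sqrt n$. The average of these $\xi_{j_r}$ is therefore within $\varepsilon$ of $P_F\xi_i$. ∎

The following theorem is the main result of this paper.

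**Theorem 3.3 (Upper bound).** *Let $Q$ be angle-bounded with essential skewness $\sigma$, and let $0<\alpha<(1+\sigma^2)^{-1/2}$. There is a constant $C$, depending only on $Q$ and $\alpha$, such that every orbit satisfies*
$$
f(x^k)-f(x^\star)\le C\,k^{-\alpha}\,\|x^0-x^\star\|_Q^2,\qquad 
\|x^k-x^\star\|_Q^2\le C\,k^{1-\alpha}\,\|x^0-x^\star\|_Q^2
$$
*for all $k\ge1$.*

*Proof.* Let $x^\star=0$ and $\theta=1-\alpha$. By Corollary 2.4, it suffices to prove $U_k\le Ck^\theta U_1$, and we may assume $U_1>0$.

Choose $s>\sigma$ such that $\delta=1-(1+s^2)^{-1/2}<\theta$. Choose a finite-dimensional $E$ with $\|S(I-P_E)\|\le s$. Call an index $k$ a *record* if
$$
U_i\le(i/k)^\theta U_k\qquad(1\le i\le k).
$$
We will show that the number of well-separated records is bounded independently of the orbit.

*Step 1: choice of constants.* Fix $\eta\in\,]0,\frac12[$ so small that $B=3C_s\eta^{\theta-\delta}$ satisfies
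$$
B+\tfrac12\Big(2\eta^{\theta/2}+\sqrt B\,\log_2(2/\eta)\Big)^2<1. \tag{3.2}
$$
Put $\varepsilon=\eta^{\theta+1/2}/(3\kappa)$ and $L=\lceil2/(\eta\varepsilon^2)\rceil$. Take an integer $M\ge\max\{L,1/\eta\}$ with $\sqrt2M^{-\theta/2}\le\varepsilon$. Let $N$ be given by Lemma 3.2 for $d=\dim E$ and $R=\sqrt{2L}$. These constants depend only on $Q$ and $\alpha$.

Suppose, for a contradiction, that there are records $k_1,\dots,k_N$ with $k_1\ge M$ and $k_{n+1}\ge Mk_n$.

*Step 2: removal of a finite-dimensional part.* To each of these records $k$, attach the tuple
$$
\xi(k)=U_k^{-1/2}\big(x^{\lceil lk/L\rceil}\big)_{l=1}^L\in\mathcal X^L .
$$
Its norm is at most $\sqrt{2L}$. By Lemma 3.2, there are a record $k$ in the list and a subspace $F\supset E$ such that $P_F\xi(k)$ is within $\varepsilon$ of a convex combination of tuples $\xi(k')$ at records $k'\ge Mk$.

Put $\rho=\sqrt{U_k}$ and $m=\lceil\eta k\rceil\le2\eta k$. Since $k$ is a record,
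$$
|x^i|\le\sqrt2\rho\quad(1\le i\le k),\qquad U_m\le2\eta^\theta\rho^2,\qquad \varphi_m\le\frac{\rho^2}{\eta k}. \tag{3.3}
$$

Let $m<i\le k$. Some sampling index $i'=\lceil lk/L\rceil$ satisfies $i\le i'\le i+2k/L$. By (2.4) and (3.3), $|x^i-x^{i'}|\le\varepsilon\rho$. Hence $P_Fx^i$ is within $2\varepsilon\rho$ of a convex combination of vectors
$$
(U_k/U_{k'})^{1/2}x^j,\qquad j=\lceil lk'/L\rceil\ge k .
$$
Since $k'$ is a record, $(U_k/U_{k'})^{1/2}\le M^{-\theta/2}$. By the last inequality of (2.3),
$$
[d_i,x^j]\le[d_i,x^i]\le\sqrt2\kappa\rho|d_i| .
$$
Together with (2.2), these facts give
$$
[d_i,P_Fx^i]\le r_i:=3\kappa\varepsilon\rho|d_i|\qquad(m<i\le k). \tag{3.4}
$$

*Step 3: the contradiction.* Let $P=I-P_F$. Since $F\supset E$, we have $\|SP\|\le s$. By (2.3) and (3.4), $\varphi_i\le[d_i,Px^i]+r_i$ for $m<i\le k$. By (2.4) and (3.3),
$$
\sum_{m<i\le k}r_i\le3\kappa\varepsilon\rho^2\eta^{-1/2}=\eta^\theta\rho^2 .
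$$
As $V_m\le U_m$, Lemma 2.3 yields
$$
i\varphi_i\le C_s\eta^{-\delta}\cdot3\eta^\theta\rho^2=B\rho^2\qquad(m\le i\le k).
$$

Cover $[m,k]$ by at most $\log_2(2/\eta)$ consecutive intervals of the form $[i,\min\{2i,k\}]$. By (2.4), the orbit moves by at most $\sqrt{i\varphi_i}\le\sqrt B\rho$ on each of them. Also $|x^m|\le2\eta^{\theta/2}\rho$ by (3.3). Therefore
$$
\rho^2=k\varphi_k+\tfrac12|x^k|^2\le\rho^2\Big(B+\tfrac12\big(2\eta^{\theta/2}+\sqrt B\log_2(2/\eta)\big)^2\Big),
$$
which contradicts (3.2).

*Step 4: conclusion.* Let $W_k=\max_{1\le i\le k}i^{-\theta}U_i$. This quantity can increase only at records. Put $k_0=1$, and let $k_{n+1}$ be the first record not smaller than $Mk_n$, or $+\infty$ if there is none. By Steps 1–3, the value $+\infty$ is reached in at most $N$ steps.

Corollary 2.4 gives $W_k\le C_0MW_{k_n}$ for $k<Mk_n$, and hence for all $k<k_{n+1}$. If $k_{n+1}$ is finite, it also gives $W_{k_{n+1}}\le2C_0W_{k_{n+1}-1}$. Thus $W_k\le(2C_0^2M)^NU_1$ for all $k$. ∎

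### 3.3. A lower bound for non-compact skew parts

Our remaining examples are polygonal and rely on the following observation.

**Fact 1.** *Suppose that points $z_n\in\mathcal H$ and integers $M_n\ge1$ satisfy*
$$
Q(z_{n-1}-z_n)/M_n\in\partial f(z_{n-1})\cap\partial f(z_n)\qquad(n\ge1).
$$
*Then traversing the $n$-th segment, from $z_{n-1}$ to $z_n$, in $M_n$ equal steps produces an orbit.*

*Proof.* A subgradient common to two points is a subgradient on the whole segment between them. ∎

**Theorem 3.4 (Lower bound).** *Let $Q$ be angle-bounded with $\sigma>0$, and let $\alpha>(1+\sigma^2/2)^{-1/2}$. There are a Lipschitz convex function $f$ with a minimizer, an orbit of $f$, and $c>0$ such that $\varphi_k\ge ck^{-\alpha}$ for all $k\ge1$.*

*Proof.* Choose $s\in\,]0,\sigma[$ such that $a=(1+s^2/2)^{-1/2}<\alpha$. Put
$$
\gamma=\frac{1-a}2,\qquad\beta=\frac{1+a}2,\qquad\omega=\frac{as}4 .
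$$
Then $2\omega^2=\gamma\beta$ and $s\omega=2\gamma\beta/a$.

*Step 1: a curve.* In the complex space $L^2(\mathbb R_+,\mathrm e^{-r}dr)$, let $\xi(t)$ be the function $r\mapsto\mathrm e^{\mathrm i\omega tr}$. Then
$$
\operatorname{Re}\big((1+\mathrm is)\langle\xi(t),\xi(t+u)\rangle_{\mathbb C}\big)
=\operatorname{Re}\frac{1+\mathrm is}{1+\mathrm i\omega u}
=\frac{1+s\omega u}{1+\omega^2u^2}=:G(u).
$$
Let $K=G'-\gamma G$. With $v=\beta u$ and $\nu=\gamma/(2\beta)<\gamma$, differentiation gives
$$
K(u)=\frac\gamma a\cdot\frac{1-v-(2\gamma-\nu)v^2-2\gamma\nu v^3}{(1+\nu v^2)^2}.
$$
The numerator is at most $1-v$ for $v\ge0$, and at most $(1-v)(1+\nu v^2)$ for $v\le0$. Hence
$$
K(u)\le K(0)(1-\beta u)_+\qquad(u\in\mathbb R). \tag{3.5}
$$
In particular, $(\log K)'(0)=-\beta$ and $(\log K)''(0)\le-\beta^2$.

*Step 2: discretization.* For $h>0$, put
$$
K_h(u)=\frac{\mathrm e^{-\gamma h}G(u+h)-G(u)}h=\frac1h\int_0^h\mathrm e^{-\gamma t}K(u+t)\,dt .
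$$
As $h\to0$, $K_h\to K$ in $C^2$ on compact intervals. By (3.5), $K_h(u)\le K(0)(1-\beta u)_+$. For small $h$, define $\beta_h$ by $K_h(-h)=\mathrm e^{\beta_hh}K_h(0)$, so that $\beta_h\to\beta$. We claim that, for small $h$,
$$
K_h(u)\le K_h(0)\,\mathrm e^{-\beta_hu}\qquad\text{for }u\notin\,]-h,0[. \tag{3.6}
$$

There is a fixed interval $[-u_0,u_0]$ on which $K_h$ is positive and log-concave for all small $h$. On this interval, (3.6) holds because equality holds at $-h$ and at $0$. Outside it, consider
$$
\sup_{|u|\ge u_0}(1-\beta u)_+\mathrm e^{bu}.
$$
This supremum is continuous in $b>0$ and smaller than $1$ at $b=\beta$. Since $\beta_h\to\beta$ and $K_h(0)\to K(0)$, the claim follows.

Fix $h$ so small that (3.6) holds and $\alpha_h:=(\beta_h-\gamma)/(\beta_h+\gamma)\in\,]0,\alpha[$. This is possible because $\alpha_h\to a$.

*Step 3: the function.* Apply Lemma 2.2(i) to $\xi_n=\mathrm e^{\gamma hn}\xi(hn)$, $n\ge0$, to obtain $z_n\in\mathcal H$. Put
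$$
\tau_n=\mathrm e^{(\beta_h+\gamma)hn},\qquad v_j=hK_h(0)\,\mathrm e^{-(\beta_h-\gamma)hj},\qquad p_n=Q(z_{n-1}-z_n)/\tau_n .
$$
By (3.6),
$$
\langle p_n\,|\,z_j\rangle=\tau_n^{-1}h\,\mathrm e^{\gamma h(n+j)}K_h\big(h(j-n)\big)\le v_j ,
$$
with equality for $j=n-1$ and $j=n$. The $p_n$ are bounded by (2.2). So $f_0=\max\{0,\sup_{n\ge1}\langle p_n|\cdot\rangle\}$ is Lipschitz and convex, $f_0(z_j)=v_j$, and $p_n\in\partial f_0(z_{n-1})\cap\partial f_0(z_n)$.

It remains to replace the $\tau_n$ by integers. Define
$$
c_0=1,\qquad M_n=\lceil\tau_n/c_{n-1}\rceil,\qquad c_n=\tau_n/M_n .
$$
Then $c_n\le c_{n-1}$ and $1/c_n\le1/c_{n-1}+1/\tau_n$, so $c_n$ decreases to some $c_\infty>0$. Let $\psi$ be the continuous function on $\mathbb R_+$ with $\psi(0)=0$, slope $c_n$ on $[v_n,v_{n-1}]$, and slope $1$ beyond $v_0$. It is convex and increasing. Thus $f=\psi\circ f_0$ is Lipschitz and convex, has minimum $f(0)=0$, and admits
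$$
c_np_n=Q(z_{n-1}-z_n)/M_n
$$
as a subgradient at both $z_{n-1}$ and $z_n$.

Fact 1 gives an orbit. If its $k$-th step lies on the $n$-th segment, then $k\ge\tau_{n-1}$, and so
$$
\varphi_k\ge c_\infty v_n=c_\infty v_1\tau_{n-1}^{-\alpha_h}\ge c_\infty v_1k^{-\alpha}. \qquad ∎
$$

Let $\alpha(Q)$ be the supremum of all $\alpha$ such that $\varphi_k=O(k^{-\alpha})$ on every orbit.

**Corollary 3.5.** *If $Q$ is angle-bounded and $\sigma>0$, then (1.2) holds. For an arbitrary bounded linear $Q$, the following are equivalent:*

(i) *every orbit satisfies $\varphi_k=O(k^{-1+\varepsilon})$ for every $\varepsilon>0$;*

(ii) *$Q$ is angle-bounded and its normalized skew part is compact.*

*Proof.* Combine Theorems 3.1, 3.3 and 3.4. ∎

### 3.4. Weak convergence and the rate $O(1/k)$

A compact skew part leaves the exponent unchanged. We now show that, in infinite rank, any nonzero skew part still destroys boundedness and the exact rate $O(1/k)$. The first lemma fits a convex function to a polygon.

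**Lemma 3.6.** *Let $Q$ be angle-bounded. Let $z_n\in\mathcal H$ and $\Delta_n=z_{n-1}-z_n$ satisfy*
$$
\gamma_n:=\inf\big\{[\Delta_n,z_n-y]:\ y\in\{0,z_{n+1},z_{n+2},\dots\}\big\}>0\qquad(n\ge1).
$$
*Then some Lipschitz convex function, minimized at $0$, has an orbit through all the $z_n$ with*
$$
\limsup_k k\varphi_k\ge\tfrac14\limsup_n|\Delta_n|^2 .
$$

*Proof.* By (2.2), $|\Delta_n|>0$. For even integers $M_n$, write $g_n=Q\Delta_n/M_n$ and $\varepsilon_n=|\Delta_n|^2/M_n$. Choose the $M_n$ successively, so large that $\|g_n\|\le1$ and, for $n\ge2$,
$$
\varepsilon_n\le\tfrac12\min\{\varepsilon_{n-1},\ \gamma_{n-1}/M_{n-1}\},\qquad
\langle g_n\,|\,z_j-z_n\rangle\le\varepsilon_{n-1}\quad(j\le n-2).
$$
Put $v_n=\sum_{j>n}\varepsilon_j$ and $\ell_n(x)=v_n+\langle g_n|x-z_n\rangle$. Since $v_n\le2\varepsilon_{n+1}\le\gamma_n/M_n$, the function $\ell_n$ is nonpositive at $0$ and at every $z_j$ with $j>n$. Moreover,
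$$
\ell_n(z_n)=v_n,\qquad\ell_n(z_{n-1})=v_{n-1},\qquad\ell_n(z_j)\le v_n+\varepsilon_{n-1}\le v_j\quad(j\le n-2).
$$
Hence $f=\max\{0,\sup_n\ell_n\}$ satisfies $f(0)=0$ and $f(z_j)=v_j$, and Fact 1 applies. The midpoint of the $n$-th segment is an iterate $x^k$ with $k\ge M_n/2$ and $\varphi_k\ge\varepsilon_n/2$. There, $k\varphi_k\ge|\Delta_n|^2/4$. ∎

The second lemma uses rotation in a single plane to increase the norm of a path that moves through infinitely many other directions.

**Lemma 3.7.** *Let $Q\ne Q^*$ be angle-bounded and of infinite rank. There is a sequence $\{y_n\}_{n\ge n_0}$ in $\mathcal H$ such that:*

(i) *$|y_n|\to\infty$;*

(ii) *for each $m\ge n_0$, the numbers $[y_m,y_j]$, $j>m$, are positive and tend to $0$ as $j\to\infty$;*

(iii) *for each $n>n_0$, $\ \inf\{[y_{n-1}-y_n,\ y_n-ty_j]:j>n,\ t\in[0,1]\}>0$.*

*Proof.* Take the plane of skewness $s>0$, identified with $\mathbb C$, and the vectors $e_i$ from Lemma 2.2(ii). Let $\mu=1/(16\sqrt{1+s^2})$, and let $h=1/N$ for an integer $N\ge2$. Define $u_n=\zeta_n+b_n$, where
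$$
\zeta_n=\sqrt{\mu/h}\;\mathrm e^{\mathrm ihn},\qquad b_n=\sum_{i=1}^n\min\{1,h(n+1-i)\}\,e_i .
$$
For $n>N$, we have $b_n-b_{n-1}=h(e_{n-N+1}+\dots+e_n)$. Consequently,
$$
[u_n-u_{n-1},u_n]=\frac{1+h}2+\frac\mu h\,(1-\cos h-s\sin h)=:\beta_0 .
$$
As $h\to0$, $\beta_0\to\frac12-\mu s$. Fix $N$ such that $0<\beta_0<\frac12$, and fix $\beta\in\,]\beta_0,\frac12[$.

For $l\ge1$,
$$
[b_n-b_{n-1},b_{n+l}-b_n]=h\sum_{i=1}^N\min\{1-hi,\ hl\}\ge\frac{1-h}2\min\{1,hl\},
$$
while
$$
\big|[\zeta_n-\zeta_{n-1},\zeta_{n+l}-\zeta_n]\big|\le2\mu\sqrt{1+s^2}\,\min\{1,hl\}=\tfrac18\min\{1,hl\}.
$$
Thus $[u_n-u_{n-1},u_j-u_n]\ge h/8$ for $j>n$. Also $[u_n,u_j]=n+O(1)$, uniformly in $j\ge n$.

Put $y_n=n^{-\beta}u_n$. Since $0<\beta<\frac12$, (i) and (ii) hold for large $n_0$. The vector $y_{n-1}-y_n$ is a positive multiple of
$$
q_n=u_{n-1}-u_n+\big(\beta/n+O(n^{-2})\big)u_n .
$$
Uniformly in $j>n$,
$$
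[q_n,u_n]=\beta-\beta_0+O(1/n),\qquad [q_n,u_n-u_j]\ge h/8-O(1/n).
$$
Finally, $n^\beta(y_n-ty_j)$ is a convex combination of $u_n$ and $u_n-u_j$. This gives (iii) for large $n_0$. ∎

**Theorem 3.8.** *Let $Q$ be angle-bounded and of infinite rank. The following are equivalent:*

(i) *$Q$ is self-adjoint;*

(ii) *every orbit converges weakly in $\mathcal X$;*

(iii) *every orbit is bounded in $\|\cdot\|_Q$;*

(iv) *every orbit satisfies $\varphi_k=O(1/k)$.*

*If (i) fails, then (ii)–(iv) all fail on one orbit of a Lipschitz convex function.*

*Proof.* (i)⇒(ii). Consider all pairs formed by $\sqrt Qx$ and $u$ with $\sqrt Qu\in\partial f(x)$. They form the graph of a monotone operator. Let $A$ be a maximally monotone extension. Then $0\in A\sqrt Qx^\star$, and (1.1) gives $\sqrt Qx^k=(I+A)^{-1}\sqrt Qx^{k-1}$. The iterates of the resolvent of a maximally monotone operator with a zero converge weakly [14].

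(ii)⇒(iii). Weakly convergent sequences are bounded.

(iii)⇒(iv). By (2.2) and (2.3), $\varphi_k^2\le C|d_k|^2\le C(\varphi_{k-1}-\varphi_k)$ for $k\ge2$. Summation gives $k\varphi_{2k}^2\le C\varphi_k$. So $t_j=2^j\varphi_{2^j}$ satisfies $t_{j+1}^2\le4Ct_j$ and is bounded. Since $\varphi_k$ is nonincreasing, (iv) follows.

(iv)⇒(i). Let $Q\ne Q^*$, and take $\{y_n\}$ from Lemma 3.7. For $\rho>0$, call a move from a point $z$ to $\rho y_n$ *admissible* if
$$
\inf\big\{[z-\rho y_n,\ y_n-ty_j]:\ j>n,\ t\in[0,1]\big\}>0 .
$$
By Lemma 3.7(iii), each *regular move*, from $\rho y_{n-1}$ to $\rho y_n$, is admissible.

We also need long moves. Given $m\ge n_0$, let $n$ be the last index that maximizes $[y_m,y_j]$ over $j>m$. By Lemma 3.7(ii), this index exists, and
$$
\inf\big\{[y_m,y_n-ty_j]:\ j>n,\ t\in[0,1]\big\}>0 .
$$
The numbers $[y_n,y_n-ty_j]$ are bounded over the same range. So for small $\lambda\in\,]0,1[$, the *jump* from $\rho y_m$ to $\lambda\rho y_n$ is admissible and has $Q$-length at least $\rho|y_m|/2$.

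Start from $y_{n_0}$. For $l=1,2,\dots$, make regular moves until the current point has semi-norm at least $l$, which is possible by Lemma 3.7(i), and then make one jump. Along the resulting polygon, the index increases and the factor $\rho$ does not increase. Admissibility therefore gives the hypothesis of Lemma 3.6. The vertices and the lengths of the jumps are unbounded. Hence the orbit from Lemma 3.6 is unbounded in $\|\cdot\|_Q$ and satisfies $\limsup_kk\varphi_k=+\infty$. ∎

## 4. Application to metric resolvent

### 4.1. Skew perturbations of the identity

Let $\dim\mathcal H=\infty$ and $Q=I+S$, with $S$ bounded and skew-adjoint. Then $\|\cdot\|_Q$ is the ordinary norm. The operator $T=(\partial f+Q)^{-1}Q$ is everywhere defined, single-valued, Lipschitz continuous and $Q$-partly nonexpansive, with $\operatorname{Fix}T=\operatorname{argmin}f$. Our results give the following.

- If $S\ne0$, even of rank two and arbitrarily small norm, then $\{T^kx^0\}$ is unbounded for some Lipschitz convex $f$ with a minimizer and some $x^0$.
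- If $S$ is compact, even of arbitrarily large norm, the values always converge at the rate $O(k^{-1+\varepsilon})$ for every $\varepsilon>0$.
- If $S(u,v)=s(-v,u)$ on $\ell^2\times\ell^2$, with $s>0$, the worst-case exponent lies between $(1+s^2)^{-1/2}$ and $(1+s^2/2)^{-1/2}$.

In particular, partial nonexpansiveness in a non-self-adjoint metric cannot replace the averagedness assumed in the convergence theory of [16], even for subdifferentials.

### 4.2. Reinterpretation of the cyclic block proximal gradient algorithm

On $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_p$, consider
$$
f(x)=\tfrac12\langle Hx\,|\,x\rangle+\sum_{i=1}^pg_i(x_i).
$$
Here $H$ is bounded, self-adjoint and positive semi-definite, and the $g_i$ are proper, lower semi-continuous and convex. The cyclic block proximal gradient algorithm is
$$
x_i^k=\operatorname{prox}_{\tau g_i}\Big(x_i^{k-1}-\tau\sum_{j<i}H_{ij}x_j^k-\tau\sum_{j\ge i}H_{ij}x_j^{k-1}\Big),\qquad i=1,\dots,p. \tag{4.1}
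$$
Standard rate estimates for cyclic block methods involve the radius of the initial sublevel set [5]. The following estimate does not need this radius to be finite.

**Corollary 4.1.** *Suppose that $f$ has a minimizer $x^\star$, that $\tau>0$ and $\tau\|H\|<1$, and that $H_{ij}$ is compact for $i\ne j$. For every $\varepsilon>0$, there is $C$, depending only on $H$, $\tau$ and $\varepsilon$, such that (4.1) satisfies*
$$
f(x^k)-f(x^\star)\le C\,k^{-1+\varepsilon}\|x^0-x^\star\|^2\qquad(k\ge1).
$$

*Proof.* Write $H=L+D+L^*$, with $D$ block diagonal and $L$ strictly block lower triangular. The optimality conditions of (4.1) give (1.1) with $Q=\tau^{-1}I-D-L^*$. Its symmetric part satisfies
$$
\tau^{-1}I-\tfrac12(H+D)\succeq(\tau^{-1}-\|H\|)I,
$$
and $Q-Q^*=L-L^*$ is compact. By Remark 1, $Q$ is angle-bounded with $\sigma=0$, so Theorem 3.3 applies. ∎

## 5. Concluding remarks

For convex minimization, three classical guarantees of the proximal point algorithm depend on three different properties of the metric. Convergence of the values is equivalent to angle-boundedness. The exponent $1$ requires, in addition, a compact normalized skew part. Among angle-bounded metrics of infinite rank, weak convergence in the metric and the rate $O(1/k)$ are equivalent to self-adjointness.

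For $\sigma>0$, we have determined the quantity $\sqrt{\alpha(Q)^{-2}-1}$ only up to a factor $\sqrt2$: it lies between $\sigma/\sqrt2$ and $\sigma$. We have not determined its exact value, or the size of the subpolynomial loss caused by a compact skew part. Metrics of finite rank are covered by Theorems 3.1 and 3.3 and Corollary 3.5, but not by Theorem 3.8.
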